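# Protected Linear Bandits with a Subspace of Unknown Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protected linear bandit of Parulekar, Basu, Gopalan, Shanmugam and Shakkottai, reward is earned only orthogonally to the span of several unknown vectors. Their algorithms must be told either the dimension $s$ of this span or its conditioning $\lambda$. We determine the price of knowing neither, defined as the best achievable ratio to the minimax regret of an informed learner. If the convex hull of the action set is a centered Euclidean ball, the price is $\Theta(\sqrt{\log T})$. On **every other** compact spanning action set it lies between $\Omega(T^{1/12})$ and $O(T^{1/6})$. All finite sets attain the lower end, all other ellipsoids attain the upper end, and $\ell_p$ balls attain every exponent in between. For curved sets at distance $\tau$ from a ball, in a sense made precise below, the price is $\Theta(\sqrt{\log T}+\tau^{2/3}T^{1/6})$ uniformly in $\tau$. The ambient dimension and the number of protected vectors are fixed throughout.

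## 1 INTRODUCTION

Suppose a clinician monitors side effects with a panel of tests, and two of the tests appear to move together. If they measure the same mechanism, one can be dropped. If they differ slightly, there is a second mechanism to protect, and the best therapy may be quite different. The clinician would like to settle this while administering the therapy that currently looks best. Whether that is possible depends on the set of available therapies.

Parulekar et al. [1] model such problems as protected linear bandits. For a fixed ambient dimension and number of tests, they prove the regret bound

$$\tilde O\big(\sqrt T/\lambda+1/\lambda^2\big),\tag{1}$$

where $\lambda$ measures how well the protected vectors span their subspace. They assume that the action set is the unit ball and that the dimension $s$ of the subspace, or else $\lambda$, is known. Their Remark 5.2 illustrates the difficulty of an unknown $s$, but proves no lower bound.

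We show that either assumption can be relaxed while improving (1) to $\tilde O(\sqrt{T/\lambda})$, but that the two cannot be relaxed together. Away from the ball, an extra protected dimension can be made invisible to the currently optimal action. The learner must then pay to look for it, without knowing how faint it is.

### 1.1 Contributions

1. **Regret Lower Bounds:** On every spanning action set whose convex hull is not a centered ball, regret $B$ on one fixed, well-conditioned instance forces linear regret on an instance with $\lambda\asymp1/B$ (Theorem 6.2).

2. **Algorithms and Regret Upper Bounds:** We match this trade-off. For sets close to a ball, we give a second algorithm that tests the dimension while exploiting (Theorems 5.2 and 5.3).

3. **Price of Adaptation:** Together these give a dichotomy over all spanning action sets, and the following rates, tight up to constants (Theorem 7.1). The middle column assumes $\lambda\ge1/T$.

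| Action set | Minimax regret, $s$ known | Price of adaptation |
|---|---|---|
| Centered Euclidean ball | $\sqrt{T/\lambda}$ | $\sqrt{\log T}$ |
| Any other ellipsoid | $\sqrt{T/\lambda}$ | $T^{1/6}$ |
| $\ell_p$ ball, $2<p<\infty$ | $T(\lambda T)^{-p/(3p-2)}$ | $T^{p^2/((3p-2)(4p-2))}$ |
| Any finite spanning set | $T^{2/3}\lambda^{-1/3}$ | $T^{1/12}$ |

As $p\downarrow2$ the exponent of the price rises to its largest possible value, $1/6$. At $p=2$ it is zero.

**Notation.** Norms are Euclidean or operator norms. We write $\sigma_j(M)$ for the $j$th largest singular value of $M$, taken to be zero beyond its size. For an orthogonal projector $P$, let $P^\perp=I-P$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d$, $L$ and the action set. For the $\kappa$-curved sets defined below, they depend only on $d,L,\kappa$. We take $T$ larger than a constant of the same kind.

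## 2 RELATED WORK

The closest work is [1]. Our main lower bound starts from the nearly duplicated protected vector in its Remark 5.2. Our result for the ball rests on the geometric fact behind its upper bound: on the ball, the optimal action is orthogonal to the protected space. Its $\Omega(T^{3/4})$ lower bound concerns a known dimension and action sets that degenerate as $T$ grows. We know of no earlier bounds for this model when both $s$ and $\lambda$ are unknown.

Kang and Tay [2] study projections onto a known subspace. Gaucher et al. [3] obtain $T^{2/3}$ rates under biased feedback. Kirschner et al. [4] classify finite linear partial monitoring games and show that curvature restores $\tilde O(\sqrt T)$ regret. Bubeck et al. [5] separate $p=2$ from $p>2$ when exploration is costly. Our known-dimension benchmark follows these ideas. Its algorithm adapts the explore-then-commit methods of [6, 7], including the sequential estimation of the signal norm in [7].

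Logarithmic prices of adaptation go back to Lepskii [8] and Brown and Low [9], whose change-of-measure argument gives our $\sqrt{\log T}$ term. Polynomial prices are known for unknown smoothness [10, 11] and for model selection in linear bandits [12]. From these works we take the principle that low regret on an easy instance limits the information gathered about a hard one. Our test statistic is in the spirit of classical tests of matrix rank [13].

## 3 MODEL

Fix $d\ge3$ and $L\ge2$. An instance $\theta=(\theta_0,\dots,\theta_L)$ consists of vectors in $\mathbb R^d$ of norm at most one. In round $t\le T$ the learner chooses $A_t\in\mathcal A$ and $I_t\in\{0,\dots,L\}$. It observes $\langle A_t,\theta_{I_t}\rangle+\eta_t$, with independent standard Gaussian noise. The horizon is known.

Let $\Theta=[\theta_1\cdots\theta_L]$, let $P$ project onto its column space, and put $\theta_\perp=P^\perp\theta_0$. As in [1], define

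$$s=\operatorname{rank}\Theta,\qquad \lambda(\theta)=\max_{|S|=s}\lambda_{\min}(\Theta_S^\top\Theta_S),$$

where $\Theta_S$ keeps the columns in $S$. Since $\Theta\Theta^\top\succeq\Theta_S\Theta_S^\top$, we have $\sigma_s(\Theta)^2\ge\lambda(\theta)$.

**Regret:** Let $h(g)=\max_{a\in\mathcal A}\langle a,g\rangle$. Fix a measurable maximizer $a(g)$ that depends only on the direction of $g$. The gap $\Delta_g(a)=h(g)-\langle a,g\rangle$ defines the regret of a policy $\pi$:

$$R_T(\pi,\theta)=\mathbb E\sum_{t\le T}\Delta_{\theta_\perp}(A_t).$$

For $1\le s\le\min\{L,d-1\}$ and $0<\lambda\le1/4$, let $\mathcal I(s,\lambda)$ be the set of instances of rank $s$ with $\lambda(\theta)\ge\lambda$. Put

$$R_T(\pi;s,\lambda)=\sup_{\theta\in\mathcal I(s,\lambda)}R_T(\pi,\theta),\qquad R_T^*(s,\lambda)=\inf_\pi R_T(\pi;s,\lambda).$$

The **price of adaptation** is

$$\Gamma_T(\mathcal A)=\inf_\pi\ \sup_{s,\lambda}\ \frac{R_T(\pi;s,\lambda)}{R_T^*(s,\lambda)}.$$

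**Assumption 3.1.** The set $\mathcal A$ is compact, lies in the unit ball and spans $\mathbb R^d$.

This is our only standing assumption. Call $\mathcal A$ **round** if its convex hull is a Euclidean ball centered at the origin. Exact rates will use two further notions.

**Definition 3.2.** For $q\in[1,2]$, the set $\mathcal A$ is **$q$-smooth** with constant $\kappa$ if $\Delta_v(a(v'))\le\kappa\|v-v'\|^q$ for all unit vectors $v,v'$. It has **type $q$** if it is $q$-smooth and, when $q<2$, there are unit vectors $u,v,w$ with $u\perp v$, $u\perp w$ and $\langle v,w\rangle>0$ such that

$$\langle a,w\rangle^2\le C\Delta_v(a),\qquad h(v+\epsilon u)+h(v-\epsilon u)-2h(v)\ge c\epsilon^q\tag{2}$$

for all $a\in\mathcal A$ and $0<\epsilon\le1$.

Every action set is $1$-smooth, because

$$\Delta_v(a(v'))\le\langle a(v)-a(v'),\,v-v'\rangle.\tag{3}$$

Finite sets have type $1$ and ellipsoids have type $2$. For $2<p<\infty$, an $\ell_p$ ball scaled to fit in the unit ball has type $p/(p-1)$. Appendix C verifies these claims. We write

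$$\gamma=\frac q{q+2}\in\Big[\frac13,\frac12\Big],\qquad \rho_\gamma(\lambda)=T\min\{1,(\lambda T)^{-\gamma}\}.$$

**Definition 3.3.** The set $\mathcal A$ is **$\kappa$-curved** if it is $2$-smooth with constant $\kappa$ and $h\ge1/\kappa$ on the unit sphere. Its **tilt** is

$$\tau=\sup_{\|v\|=1}\|\psi(v)\|\le1,\qquad\text{where }\psi(v)=a(v)-h(v)v.$$

Round sets are curved with tilt zero. A ball of radius $1/2$ centered at $x_0$, with $\|x_0\|\le1/4$, is $4$-curved with tilt $\|x_0\|$.

### 3.1 Differences from Related Models

**Model selection:** In [12], a small coefficient in an overlooked dimension has a small effect on rewards. Here an arbitrarily small change in $\Theta$ can change $\theta_\perp$ by a constant. This is why a polynomial price already appears when $d=3$ and $L=2$.

**Linear partial monitoring:** In [4], all globally observable games with positively curved action sets admit $\tilde O(\sqrt T)$ regret. Our price distinguishes even between a ball and its translates, although translation leaves every gap unchanged.

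## 4 ALGORITHMS

Choose a basis $b_1,\dots,b_d\in\mathcal A$ of largest absolute determinant, that is, a barycentric spanner [14]. By Cramer's rule, points of $\operatorname{conv}\mathcal A$ have coordinates in $[-1,1]$ in this basis. For a $\kappa$-curved set, the inverse basis matrix therefore has norm at most $\kappa\sqrt d$.

We use two subroutines. Every call takes fresh samples, and all algorithms are cut off at time $T$.

**SWEEP$(n)$.** Query each pair $(b_j,i)$ exactly $n$ times. Form the least squares estimates $\hat\theta_0,\hat\Theta$, and project $\hat\theta_0$ onto the unit ball. Write $\hat\sigma_j=\sigma_j(\hat\Theta)$. Let $\hat P_m$ and $\hat Q_m$ project onto the top $m$ left and right singular vectors of $\hat\Theta$. The error of the call is

$$E_n=\max\{\|\hat\theta_0-\theta_0\|,\ \|\hat\Theta-\Theta\|\}.$$

**PROBE$(v,k)$**, for curved sets only. Query $(a(v),i)$ exactly $k$ times for each $1\le i\le L$, and collect the averages in $\bar X\in\mathbb R^L$. Call SWEEP$(\lfloor\tau^2k\rfloor+1)$ to obtain a separate estimate $\tilde\Theta$. Return

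$$\hat y=\big(\bar X-\tilde\Theta^\top\psi(v)\big)/h(v).$$

The scaled error of the call is $W_k=\sqrt k\,\|\hat y-\Theta^\top v\|$.

The vector $h(v)(\hat y-\Theta^\top v)$ is the averaged noise minus $(\tilde\Theta-\Theta)^\top\psi(v)$. Both terms are Gaussian with scale $O(k^{-1/2})$. Hence there is a constant $K\ge1$ such that, conditionally on the past,

$$\mathbb P(\sqrt nE_n>x)\le2e^{-x^2/K},\qquad\mathbb P(W_k>x)\le2e^{-x^2/K}.\tag{4}$$

Set $H=4K\log T$.

> **Algorithm 1 (known dimension; inputs $s,q$).** For $n=1,2,4,\dots$:
> 1. Call SWEEP$(n)$ and put $\hat G_n=\hat\sigma_s\hat P_s^\perp\hat\theta_0$.
> 2. If $\sqrt n\|\hat G_n\|\ge(T/n)^{1/q}$, play $a(\hat G_n)$ until the end.

> **Algorithm 2 (budgeted search; inputs $B,q$).** For $n=\lceil B\rceil,2\lceil B\rceil,4\lceil B\rceil,\dots$:
> 1. Call SWEEP$(n)$. Say that $\hat\sigma_j$ is *large* if $\hat\sigma_j>\sqrt{H/n}$, and *small* if $\hat\sigma_j\le B^{-1/2}$.
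> 2. If every singular value is large or small, let $\hat s$ count the large ones and switch to Algorithm 1 with inputs $\hat s,q$. If $\hat s=0$, play arbitrarily.

> **Algorithm 3 (commit and audit; curved sets).** Put $\epsilon=\sqrt{H/T}+(\tau^2/T)^{1/3}$ and $m_0=0$. For $n=1,2,4,\dots$:
> 1. Call SWEEP$(n)$ and put $\nu=\sqrt{H/n}$. Let $m$ count the $\hat\sigma_j$ exceeding $2\nu$, and put $\hat g=\hat P_m^\perp\hat\theta_0$.
> 2. If $m\le m_0$ or $\epsilon\hat\sigma_m\|\hat g\|<\nu^2$, go to the next $n$.
> 3. *Audit* $v=\hat g/\|\hat g\|$. For $k=1,2,4,\dots$, call PROBE$(v,k)$ and put $\hat D=\|\hat Q_m^\perp\hat y\|$.
>    - If $\hat D>3\epsilon+\sqrt{H/k}$, *reject*: set $m_0=m$ and go to the next $n$.
>    - Otherwise, if $k\ge\epsilon^{-2}$ and $\hat D\le4\epsilon$, *accept*: play $a(v)$ until the end.

No algorithm uses $\lambda$, and only Algorithm 1 is given $s$.

## 5 REGRET UPPER BOUNDS

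The following bounds hold on every instance in $\mathcal I(s,\lambda)$. Complete proofs are in Appendix A.

**Theorem 5.1.** If $\mathcal A$ is $q$-smooth, Algorithm 1 has regret $\lesssim\rho_\gamma(\lambda)$.

**Theorem 5.2.** If $\mathcal A$ is $q$-smooth and $1\le B\le T/\log^2T$, Algorithm 2 has regret

$$\lesssim\rho_\gamma(\lambda)+B+T\min\{1,(B\lambda)^{-2}\}.$$

**Theorem 5.3.** If $\mathcal A$ is $\kappa$-curved with tilt $\tau$, Algorithm 3 has regret

$$\lesssim\big(\sqrt{\log T}+\tau^{2/3}T^{1/6}\big)\rho_{1/2}(\lambda).$$

### 5.1 Key Difficulties

On the ball, one would like to play the candidate direction $v$ and test whether $\Theta^\top v=0$. However, a well-conditioned instance permits only about $\sqrt T$ exploratory rounds. The direction $v$ then has error about $T^{-1/4}$, while the test must work at resolution about $T^{-1/2}$. It would reject even when the dimension is correct.

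### 5.2 Proof idea

When the dimension is correct, $\Theta^\top v$ lies in a row space that has already been estimated. Applying $\hat Q_m^\perp$ leaves only a product of two estimation errors, which is small enough. Lemma A.1 shows that the same statistic bounds the gap of $a(v)$ when the dimension is wrong. Measuring it requires leaving $a(v)$ in only about a $\tau^2$ fraction of the rounds.

## 6 REGRET LOWER BOUNDS

Complete proofs are in Appendix B. The first theorem supplies the benchmark.

**Theorem 6.1.** On every action set, $R_T^*(s,\lambda)\gtrsim\rho_{1/2}(\lambda)$. On a set of type $q$, $R_T^*(s,\lambda)\gtrsim\rho_\gamma(\lambda)$.

On sets of type $q$, Algorithm 1 is therefore optimal for all $\lambda$ simultaneously. There the whole price of adaptation comes from not knowing $s$.

**Theorem 6.2.** Let $1\le s\le\min\{L-1,d-2\}$. There are constants $c>0$ and $\tau_0\in[0,1]$ depending only on $\mathcal A$, with $\tau_0>0$ unless $\mathcal A$ is round, and an instance $\theta\in\mathcal I(s,1/4)$ with the following property. If $1\le B\le cT$ and $R_T(\pi,\theta)\le B$, then

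$$R_T(\pi;s+1,\lambda)\ge cT\qquad\text{whenever}\qquad\lambda\le c\max\left\{\tau_0^2\min\Big\{1,\frac{L-s}B\Big\},\ \frac{\log(T/B)}T\right\}.$$

For a $\kappa$-curved set, one may take $\tau_0=\tau/2$, with $c$ depending only on $\kappa$.

*Proof sketch.* Unless $\mathcal A$ is round, there is an instance whose optimal action $a^*$ is not orthogonal to some protected direction $u$. Perturb a redundant protected vector by a small multiple of $w-xu$, where $w$ is a new direction. The enlarged subspace does not depend on $x$, so we choose $x$ to make the perturbation orthogonal to $a^*$. Information now comes only from leaving $a^*$. Alexandrov's theorem lets us choose the instance so that this information is bounded by a multiple of the regret, with no regularity assumption on $\mathcal A$.

## 7 THE PRICE OF ADAPTATION

**Theorem 7.1.** Let $\mathcal A$ satisfy Assumption 3.1.

**(a)** If $\mathcal A$ is round, then $\Gamma_T\asymp\sqrt{\log T}$. Otherwise, $T^{1/12}\lesssim\Gamma_T\lesssim T^{1/6}$.

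**(b)** If $\mathcal A$ has type $q$ and is not round, then $\Gamma_T\asymp T^{\gamma^2/(1+\gamma)}$.

**(c)** If $\mathcal A$ is $\kappa$-curved with tilt $\tau$, then $\Gamma_T\asymp\sqrt{\log T}+\tau^{2/3}T^{1/6}$, with constants depending only on $d,L,\kappa$.

*Proof.* **Lower bounds.** Let $\mathcal A$ be $q$-smooth, and let $\pi$ have worst-case ratio $\Gamma\ge1$. By Theorem 5.1, its regret on $\mathcal I(1,1/4)$ is at most $B=C\Gamma T^{1-\gamma}$. If $B>cT$, then $\Gamma\gtrsim T^\gamma$, which exceeds all the claimed bounds.

Otherwise Theorem 6.2 applies with $s=1$. For every $\lambda$ that it allows,

$$cT\le\Gamma R_T^*(2,\lambda)\lesssim\Gamma\, T(\lambda T)^{-\gamma},\qquad\text{so}\qquad\Gamma\gtrsim(\lambda T)^\gamma.\tag{5}$$

When $\tau_0>0$, taking $\lambda=c\tau_0^2/B$ gives $\Gamma^{1+\gamma}\gtrsim\tau_0^{2\gamma}T^{\gamma^2}$. This proves the lower bound in (b). With $q=1$ it gives $T^{1/12}$ in (a), and with $q=2$ it gives $\tau^{2/3}T^{1/6}$ in (c).

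For the remaining term in (c), we may assume $\Gamma\le\sqrt{\log T}$. Then $\log(T/B)\gtrsim\log T$. Taking $\lambda\asymp(\log T)/T$ in (5) gives $\Gamma\gtrsim\sqrt{\log T}$.

**Upper bounds.** For every $\gamma\in[1/3,1/2]$ and $B\le T$,

$$B+T\min\{1,(B\lambda)^{-2}\}\le\big(BT^{\gamma-1}+(T/B)^\gamma\big)\rho_\gamma(\lambda).\tag{6}$$

At $B=T^{1/(1+\gamma)}$, both terms in parentheses equal $T^{\gamma^2/(1+\gamma)}$. Theorems 5.2 and 6.1 now give (b).

For an arbitrary set, run Algorithm 2 with $q=1$ and $B=T^{2/3}$. Use $\rho_{1/3}\le T^{1/6}\rho_{1/2}$ and apply (6) with $\gamma=1/2$. The regret is $\lesssim T^{1/6}\rho_{1/2}(\lambda)\lesssim T^{1/6}R_T^*(s,\lambda)$.

Theorems 5.3 and 6.1 give (c). The round case of (a) is (c) with $\tau=0$. ∎

We can also say exactly how far the exponents in (1) can be lowered.

**Corollary 7.2.** Let $\mathcal A$ be $2$-smooth and not round, and let $\alpha,\beta\ge0$. A learner given neither $s$ nor $\lambda$ can guarantee regret $O(\sqrt T\lambda^{-\alpha}+\lambda^{-\beta})$, up to powers of $\log T$, if and only if

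$$\alpha\ge1,\qquad\text{or}\qquad\alpha\ge\tfrac12\ \text{ and }\ \beta\ge2.$$

*Proof.* Theorem 5.2 with $B=\sqrt T$ gives regret $\lesssim\sqrt{T/\lambda}+\min\{T,\lambda^{-2}\}$. Since $\min\{T,\lambda^{-2}\}\le\sqrt T/\lambda$, either condition suffices.

Conversely, Theorem 6.1 at $\lambda=T^{-x}$, for small $x>0$, forces $\alpha\ge1/2$. If $\alpha<1$ and $\beta<2$, apply Theorem 6.2 with $B=\tilde O(\sqrt T)$ and $\lambda\asymp1/B$. The guarantee is then $o(T)$ while the regret is linear, a contradiction. ∎

Thus one of the two terms of (1) must survive when both assumptions of [1] are relaxed. Neither has to survive on the ball (Theorem 5.3), or on a $2$-smooth set with known $s$ (Theorem 5.1). We do not determine the optimal dependence of $\Gamma_T$ on $d$ and $L$.

## A Proofs of the Upper Bounds

Write $g=\theta_\perp$, $r=\|g\|\le1$ and $\sigma=\sigma_s(\Theta)\in[\sqrt\lambda,\sqrt L]$. Each round costs at most $2r$, so we assume $r>0$. Sums over $n$ or $k$ range over the relevant doubling schedule.

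We use three standard facts. First, Weyl's inequality gives $|\hat\sigma_j-\sigma_j(\Theta)|\le E_n$. Second, for nonzero vectors,

$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\max\{\|x\|,\|y\|\}}.\tag{7}$$

Third, let $M$ have rank $m$ and column projector $P_M=MM^+$. For any orthogonal projector $P'$ of rank $m$,

$$\|P_M-P'\|=\|P'^\perp P_M\|\le\|P'^\perp M\|/\sigma_m(M).\tag{8}$$

For Algorithms 2 and 3, let $\mathcal G$ be the event that all main-loop sweeps started by time $T$ have $E_n\le\sqrt{H/n}$, and all probes started by then have $W_k\le\sqrt H$. There are at most $T$ such calls, so (4) gives $\mathbb P(\mathcal G^c)\le2T^{-3}$. It suffices to bound the expected regret incurred on $\mathcal G$.

### A.1 Proof of Theorem 5.1

Put $G=\sigma g$. Since $\|\hat P_s^\perp\Theta\|\le\hat\sigma_{s+1}+E_n\le2E_n$, inequality (8) gives $\sigma\|P-\hat P_s\|\le2E_n$. The decomposition

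$$\hat G_n-G=(\hat\sigma_s-\sigma)\hat P_s^\perp\hat\theta_0+\sigma\hat P_s^\perp(\hat\theta_0-\theta_0)+\sigma(P-\hat P_s)\theta_0$$

then yields

$$\|\hat G_n-G\|\le(3+\sqrt L)E_n.\tag{9}$$

By (4), each fixed moment of $Z_n=\sqrt n\|\hat G_n-G\|$ is bounded by a constant.

Let $N$ be the level at which the algorithm would commit if it were not cut off. Exploration costs $\lesssim rN$. By smoothness, (7) and the stopping rule, committing at level $n$ costs at most

$$Tr\kappa\big(2\|\hat G_n-G\|/\|\hat G_n\|\big)^q\le2^q\kappa\,rnZ_n^q.$$

The event $\{N\ge n\}$ is independent of $Z_n$. The expected cost of committing is therefore $\lesssim r\sum_n n\,\mathbb P(N\ge n)\le2r\,\mathbb EN$. So the total regret is $\lesssim r\,\mathbb EN$.

Let $n_*=(T/\|G\|^q)^{2/(q+2)}\gtrsim1$, which solves $\sqrt{n_*}\|G\|=(T/n_*)^{1/q}$. If $n_*\ge T$, the regret is trivially at most $2rn_*$. Otherwise $\sqrt{n_*}\|G\|\ge1$, and failing to stop at a level $n\ge4n_*$ requires

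$$Z_n\ge\tfrac12\sqrt n\|G\|\ge\tfrac12\sqrt{n/n_*}.$$

This has probability $\lesssim(n_*/n)^2$, and summing gives $\mathbb EN\lesssim n_*$. In both cases the regret is

$$\lesssim rn_*=T^{1-\gamma}\sigma^{-2\gamma}r^{1-2\gamma}\le T(\lambda T)^{-\gamma}.$$

It is also at most $2T$. ∎

### A.2 Proof of Theorem 5.2

On $\mathcal G$, no $\hat\sigma_j$ with $j>s$ is large, so $\hat s\le s$. If $\hat s<s$, then $\hat\sigma_s$ was small at the stopping level. When $B\lambda\ge4$, this requires $E_n\ge\sqrt\lambda/2$ at some level, which has probability

$$\lesssim\sum_{n\ge B}(n\lambda)^{-2}\lesssim(B\lambda)^{-2}.$$

A wrong dimension thus contributes $\lesssim T\min\{1,(B\lambda)^{-2}\}$. A correct one contributes $\lesssim\rho_\gamma(\lambda)$, by Theorem 5.1 and the use of fresh samples.

It remains to bound the length of the search. On $\mathcal G$, the first $s$ singular values are large once $n>4H/\lambda$. Failing to stop at such a level requires $E_n>B^{-1/2}$, which has probability $\lesssim(B/n)^2$. The search therefore costs $\lesssim\min\{T,\,B+H/\lambda\}$ in expectation. Finally, $B\le T/\log^2T$ gives

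$$H/\lambda\lesssim\sqrt{T/B}\,/\lambda\le B+T(B\lambda)^{-2},$$

so this cost is within the stated bound. ∎

### A.3 Proof of Theorem 5.3

**Lemma A.1.** Suppose an audit starts after a sweep with $E_n\le\nu$. Put $D=\|\hat Q_m^\perp\Theta^\top v\|$. Then $m\le s$, and:

- **(i)** if $m=s$, then $D\le3\epsilon$;
- **(ii)** if $m<s$, then $\lambda\lesssim\epsilon$;
- **(iii)** in either case, $\Delta_g(a(v))\lesssim(\epsilon+D)/\sqrt\lambda$.

*Proof.* Write $\hat P,\hat Q,\hat\sigma$ for $\hat P_m,\hat Q_m,\hat\sigma_m$. Since $\hat\sigma>2\nu$, Weyl's inequality gives $m\le s$ and $\frac23\sqrt\lambda\le\hat\sigma\le2\sqrt L$. Step 2 of the algorithm ensures

$$\nu^2\le\epsilon\hat\sigma\|\hat g\|\le\epsilon\hat\sigma.$$

If $m<s$, then $\sqrt\lambda\le\hat\sigma_s+\nu\le3\nu$. This proves (ii).

The matrix $\Theta\hat Q$ is within $\nu$ of $\hat\Theta\hat Q$, so it has rank $m$. Let $P_1$ project onto its column space, which lies inside the protected space. Applying (8) to $M=\hat\Theta\hat Q$ gives $\|P_1-\hat P\|\le\nu/\hat\sigma$. As $\hat Pv=0$, we obtain $\|P_1v\|\le\nu/\hat\sigma$. Also $\|\Theta\hat Q^\perp\|\le\hat\sigma_{m+1}+\nu\le3\nu$.

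By the definition of $P_1$, we have $\hat Q\Theta^\top P_1^\perp=0$. Hence $\Theta^\top P_1^\perp v=\hat Q^\perp\Theta^\top v-\hat Q^\perp\Theta^\top P_1v$, and

$$\big|\,\|\Theta^\top P_1^\perp v\|-D\,\big|\le3\nu^2/\hat\sigma\le3\epsilon.\tag{10}$$

If $m=s$, then $P_1=P$ and $\Theta^\top P_1^\perp=0$. This proves (i).

For (iii), smoothness gives $\Delta_g(a(v))\le2\kappa(r-\langle v,g\rangle)$. Put $g_1=P_1^\perp\theta_0=g+(P-P_1)\theta_0$. Since $r\le\|g_1\|$,

$$r-\langle v,g\rangle\le\big(\|g_1\|-\langle v,g_1\rangle\big)+\|(P-P_1)v\|.$$

The last term equals $\|PP_1^\perp v\|\le\|\Theta^\top P_1^\perp v\|/\sigma$. By (10), it is at most $(D+3\epsilon)/\sqrt\lambda$. For the first term, $\|g_1-\hat g\|\le\nu+\nu/\hat\sigma\lesssim\nu/\hat\sigma$, so (7) gives

$$\|g_1\|-\langle v,g_1\rangle\le\frac{2\|g_1-\hat g\|^2}{\|\hat g\|}\lesssim\frac{\nu^2}{\hat\sigma^2\|\hat g\|}\le\frac\epsilon{\hat\sigma}\lesssim\frac\epsilon{\sqrt\lambda}.\qquad∎$$

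*Proof of Theorem 5.3.* The regret is at most $2T$, and $\epsilon\sqrt T\asymp\sqrt{\log T}+\tau^{2/3}T^{1/6}$. So it suffices to prove the bound $T\epsilon/\sqrt\lambda$. The definition of $\epsilon$ gives

$$H/\epsilon\le\sqrt{TH}\le T\epsilon,\qquad\tau^2/\epsilon^2\le T\epsilon,\qquad\epsilon\lesssim T^{-1/3}.\tag{11}$$

On $\mathcal G$, a rejection implies $D>3\epsilon$, and hence $m<s$. Thus $m_0<s$ throughout, and there are at most $d$ audits. We bound three costs. For the last two, we fix one audit and condition on the history at its start.

**Main-loop sweeps.** If only the first level is started, the cost is $O(1)$. Otherwise let $2n$ be the last level started. Then $n\le T$, and the cost is $\lesssim rn$. Consider the value of $m$ at level $n$.

- If $m<s$, then $\sqrt\lambda\le3\nu$. Hence $n\le\min\{T,9H/\lambda\}\le3\sqrt{TH/\lambda}$.
- If $m=s$, the algorithm can have continued only because $\epsilon\hat\sigma_s\|\hat g\|<\nu^2$. By (9), $\sigma r\lesssim\nu^2/\epsilon+\nu$. Hence $rn\lesssim(H/\epsilon+\sqrt{nH})/\sqrt\lambda$.

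Both bounds are $\lesssim T\epsilon/\sqrt\lambda$ by (11).

**Plays of $a(v)$.** If $D\le8\epsilon$, part (iii) of the lemma suffices. Suppose $D>8\epsilon$. On $\mathcal G$, any probe with $k\ge16H/D^2$ rejects. Since $D\le\sqrt L$, the number of plays of $a(v)$ during probes is

$$\lesssim\min\{T,H/D^2\}\le\sqrt{TH}/D\le T\epsilon/D.$$

Acceptance requires $W_k\ge\sqrt kD/2$ for some $k\ge\epsilon^{-2}$. By Markov's inequality, its probability is

$$\lesssim\sum_{k\ge\epsilon^{-2}}\frac1{D\sqrt k}\lesssim\frac\epsilon D.$$

So the expected number of plays on $\mathcal G$, including those after acceptance, is $\lesssim T\epsilon/D$. By (iii), each costs $\lesssim D/\sqrt\lambda$.

**Sweeps inside probes.** Let $k_*$ be the size of the last probe started. These sweeps cost $\lesssim\tau^2k_*+\log T$, and $\log T\lesssim T\epsilon$.

- If $m=s$, then $D\le3\epsilon$. A probe with $k\ge\epsilon^{-2}$ fails to end the audit only if $W_k>\epsilon\sqrt k$, which has probability $\lesssim(\epsilon^2k)^{-2}$. Hence $\mathbb Ek_*\lesssim\epsilon^{-2}$, and the cost is $\lesssim T\epsilon$ by (11).
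- If $m<s$, the audit ends once $k\ge H/\epsilon^2$, because the rejection threshold is then at most $4\epsilon$. The cost is $\lesssim HT\epsilon$. By (ii) and (11), $\lambda\lesssim T^{-1/3}$, so $H\lesssim\lambda^{-1/2}$.

Summing over at most $d$ audits completes the proof. ∎

## B Proofs of the Lower Bounds

Let $\mathbb P,\mathbb P'$ be the laws of the interaction of one policy with $\theta,\theta'$. The chain rule for relative entropy [15, Chapters 14–15] gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\tfrac12\,\mathbb E_\theta\sum_{t\le T}\langle A_t,\theta_{I_t}-\theta'_{I_t}\rangle^2.\tag{12}$$

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Finally, data processing gives, for any event $F$,

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(F)\log\frac1{\mathbb P(F)}-\log2.\tag{13}$$

### B.1 Proof of Theorem 6.1

For two instances with reward vectors $g_+,g_-$, put

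$$J=h(g_+)+h(g_-)-h(g_++g_-).$$

Every action satisfies $\Delta_{g_+}(a)+\Delta_{g_-}(a)\ge J$. If $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$, integrating against $\min\{d\mathbb P_+,d\mathbb P_-\}$ shows that the two regrets sum to at least $TJ/2$.

Both constructions use unit vectors $u,v,w$ with $u\perp v$ and $u\perp w$. For $\xi\in\{-1,0,1\}$ and $0<\epsilon\le1/3$, set

$$\theta_1^\xi=\tfrac32\sqrt\lambda\,(u+\xi\epsilon w).$$

Take $\theta_2,\dots,\theta_s$ orthonormal and orthogonal to $u,v$. Set the remaining protected vectors to zero. All norms are at most one, and the first $s$ columns have least singular value at least $\frac32\sqrt\lambda(1-\epsilon)\ge\sqrt\lambda$. So these instances belong to $\mathcal I(s,\lambda)$.

Let $w'$ be the component of $w$ orthogonal to $\theta_2,\dots,\theta_s$. For $\theta_0\in\{u,v\}$, the reward vector is

$$g_\xi=\theta_0-\frac{\langle\theta_0,u+\xi\epsilon w\rangle}{1+\xi^2\epsilon^2\|w'\|^2}\,(u+\xi\epsilon w').$$

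**Arbitrary sets.** Choose $v$ with $h(v)+h(-v)>0$. For a $\kappa$-curved set, this width is at least $2/\kappa$. Take $w=v$ and $\theta_0=u$. Then $g_\pm=\mp\epsilon v+O(\epsilon^2)$, so $J\gtrsim\epsilon$ for small $\epsilon$. By (12), $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\lesssim\lambda\epsilon^2T$. Choosing $\epsilon=c\min\{1,(\lambda T)^{-1/2}\}$ proves the first claim, and with it the case $q=2$.

**Type $q<2$.** Take $u,v,w$ from (2), and let $\theta_0=v$. Then $g_0=v$ and $g_\pm=v\mp\epsilon\langle v,w\rangle u+O(\epsilon^2)$. Since $h$ is $1$-Lipschitz and $q<2$, condition (2) gives $J\gtrsim\epsilon^q$ for small $\epsilon$.

Let $R_0$ be the regret when $\xi=0$. By (2) and (12), $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\lesssim\lambda\epsilon^2R_0$. So either $R_0\gtrsim1/(\lambda\epsilon^2)$, or both $\mathbb P_\pm$ are within total variation $1/4$ of $\mathbb P_0$. It follows that

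$$R_T^*(s,\lambda)\gtrsim\min\{1/(\lambda\epsilon^2),\ T\epsilon^q\}.$$

Choose $\epsilon=c\min\{1,(\lambda T)^{-1/(q+2)}\}$. ∎

### B.2 Proof of Theorem 6.2

**Lemma B.1.** There are orthonormal vectors $u,v,z$, an action $a^*$, and constants $\mu>0$, $\omega\in(0,1]$ and $\tau_0\in[0,1]$ such that

$$\Delta_v(a)\ge\mu\|a-a^*\|^2\ \text{ for all }a\in\mathcal A,\qquad\Delta_z(a^*)\ge\omega,\qquad\langle a^*,u\rangle\ge\tau_0.$$

If $\mathcal A$ is not round, we can take $\tau_0>0$. If $\mathcal A$ is $\kappa$-curved, we can take $\mu=1/(16\kappa)$, $\omega=1/\kappa$ and $\tau_0=\tau/2$.

*Proof.* Suppose that $v$ and $a^*$ satisfy

$$h(v+y)\le h(v)+\langle a^*,y\rangle+C_0\|y\|^2\quad\text{for all }y.\tag{14}$$

Then $\Delta_v(a)\ge\langle a-a^*,y\rangle-C_0\|y\|^2$ for every action $a$. Optimizing over $y$ gives the first property with $\mu=1/(4C_0)$.

*Curved sets, including round ones.* Choose $v$ with $\|\psi(v)\|\ge\tau/2$, and put $a^*=a(v)$. Smoothness and (7) give $\Delta_{v+y}(a^*)\le4\kappa\|y\|^2$, which is (14). Let $u$ be the direction of $\psi(v)$, or any unit vector in $v^\perp$ if $\psi(v)=0$. Any unit vector $z\perp u,v$ is orthogonal to $a^*$, so $\Delta_z(a^*)=h(z)\ge1/\kappa$.

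*Sets that are not round.* Alexandrov's theorem [16, §6.4] states that a finite convex function has a second-order Taylor expansion at almost every point. Apply it to $h$.

Suppose that $\nabla h(x)$ were parallel to $x$ at almost every such point. Since $h(x)=\langle\nabla h(x),x\rangle$, the locally Lipschitz function $h(x)/\|x\|$ would have zero gradient almost everywhere on the connected set $\mathbb R^d\setminus\{0\}$. It would be constant, and $\mathcal A$ would be round.

By homogeneity, there is therefore a unit vector $v$ at which $h$ has a second-order expansion and $a^*=\nabla h(v)$ is not parallel to $v$. Every maximizer is a subgradient, so $a^*=a(v)\in\mathcal A$. In particular $\psi(v)\ne0$, which also shows that a curved set that is not round has $\tau>0$. The expansion gives (14) near $y=0$. The Lipschitz property of $h$ extends it to all $y$ with a larger $C_0$.

Because $\mathcal A$ spans $\mathbb R^d$, the vectors $z$ for which $\langle\cdot,z\rangle$ is constant on $\mathcal A$ form a subspace of dimension at most one. As $\dim v^\perp\ge2$, we can pick a unit vector $z\in v^\perp$ outside this subspace and not parallel to $\psi(v)$. After changing its sign if necessary, $\Delta_z(a^*)>0$. Let $u$ be the direction of the component of $\psi(v)$ orthogonal to $z$. Then $\langle a^*,u\rangle>0$. ∎

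*Proof of Theorem 6.2.* **The base instance.** Take the objects of Lemma B.1. Set $\theta_0=v$ and $\theta_s=\dots=\theta_L=u/2$. Let $\theta_1,\dots,\theta_{s-1}$ have length $1/2$ and be orthogonal to each other and to $u,v,z$. This is possible because $s-1\le d-3$. The instance lies in $\mathcal I(s,1/4)$ and has $\theta_\perp=v$.

**The alternatives.** Put $\phi=\omega/4$ and define

$$w=v\cos\phi-z\sin\phi,\qquad v'=v\sin\phi+z\cos\phi,\qquad\delta=\sqrt{8\lambda}.$$

Given $j>s$ and a real number $x$ with $\delta(1+|x|)\le1/2$, obtain $\theta'$ from $\theta$ by changing only

$$\theta_j'=u/2+\delta(w-xu).$$

Then $\|\theta_j'\|\le1$, and the protected space gains exactly the direction $w$. In the basis $u,w$, the matrix $[\theta_s\ \theta'_j]$ has determinant $\delta/2$ and squared norm at most $2$. Its least squared singular value is thus at least $\delta^2/8=\lambda$. Hence $\theta'\in\mathcal I(s+1,\lambda)$. Moreover $\theta'_\perp=v'\sin\phi$, whatever the values of $\delta$, $x$ and $j$.

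**No action suits both instances.** The map $g\mapsto\Delta_g(a^*)$ is $2$-Lipschitz, and $\|v'-z\|\le\phi$. Therefore

$$\Delta_{\theta'_\perp}(a^*)\ge(\omega/2)\sin\phi=:2\zeta.$$

An action within distance $\zeta$ of $a^*$ has gap at least $\zeta$ under $\theta'$. Any other action has gap at least $\mu\zeta^2$ under $\theta$. Let $F$ be the event that at least $T/2$ actions are farther than $\zeta$ from $a^*$. Then

$$\mathbb P(F)\le\frac{2B}{\mu\zeta^2T},\qquad R_T(\pi,\theta')\ge\frac{\zeta T}2\big(1-\mathbb P'(F)\big).\tag{15}$$

For small $c$, we have $\mathbb P(F)\le1/4$. It remains to choose $x$ and $j$ so that $\mathbb P'(F)\le1/2$.

**Case 1: $\lambda\le c\tau_0^2\min\{1,(L-s)/B\}$.** Here $\tau_0>0$. Take $x=\langle a^*,w\rangle/\langle a^*,u\rangle$. Then $|x|\le1/\tau_0$, so $\delta(1+|x|)\le1/2$ for small $c$. The vector $w-xu$ is orthogonal to $a^*$ and has squared norm at most $2/\tau_0^2$. Every action therefore satisfies

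$$\langle a,w-xu\rangle^2=\langle a-a^*,w-xu\rangle^2\le\frac{2\Delta_v(a)}{\mu\tau_0^2}.$$

Choose $j>s$ such that, under $\theta$, the rounds with $I_t=j$ contribute expected regret at most $B/(L-s)$. By (12), for small $c$,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{8\lambda B}{\mu\tau_0^2(L-s)}\le\frac18.$$

Pinsker's inequality gives $\mathbb P'(F)\le1/2$.

**Case 2: $\lambda\le c\log(T/B)/T$.** Take $x=0$ and $j=L$. Since $\lambda\le c$, we have $\delta\le1/2$ for small $c$. By (12),

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le4\lambda T\le4c\log(T/B).$$

If $\mathbb P'(F)>1/2$, then (13), (15) and $B\le cT$ give

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\frac12\log\frac{\mu\zeta^2T}{2B}-\log2\ge\frac14\log\frac TB.$$

For small $c$, these two bounds contradict each other.

In both cases $R_T(\pi,\theta')\ge\zeta T/4$. All requirements on $c$ involve only $\mu$ and $\omega$, which also proves the uniform statement for $\kappa$-curved sets. ∎

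## C Types of the Example Action Sets

**Finite sets.** Take an edge $[a_1,a_2]$ of $\operatorname{conv}\mathcal A$, and let $u$ be the direction of $a_1-a_2$. Since $d\ge3$, there is a unit vector $w$ orthogonal to $a_1$ and $a_2$. The vectors that expose exactly this edge form a nonempty open cone in $u^\perp$. Choose a unit vector $v$ in this cone with $\langle v,w\rangle\ne0$, and choose the sign of $w$ to make the product positive.

Actions on the edge are orthogonal to $w$, and the finitely many others have positive gaps. This gives the first part of (2). The second holds with $q=1$, because its left side is at least $\epsilon\|a_1-a_2\|$.

**Ellipsoids.** The map $a(\cdot)$ is smooth on the unit sphere, so (3) gives type $2$.

**$\ell_p$ balls, $2<p<\infty$.** Put $q=p/(p-1)$. For some $c_0>0$,

$$h(v)=c_0\|v\|_q,\qquad a(v)_i=c_0\operatorname{sign}(v_i)\,|v_i|^{q-1}/\|v\|_q^{q-1}.$$

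The map $a(\cdot)$ is $(q-1)$-Hölder on the unit sphere, so (3) gives $q$-smoothness. Take the unit vectors

$$u=e_3,\qquad v\propto2e_1+e_2,\qquad w\propto e_1-2^{q-1}e_2.$$

Then $\langle v,w\rangle>0$ and $\langle a(v),w\rangle=0$.

The function $x\mapsto h(v+xw)$ is Lipschitz, smooth near zero, and has derivative zero there. So it is at most $h(v)+Cx^2$. Hence $\Delta_v(a)\ge x\langle a,w\rangle-Cx^2$ for all $x$, and optimizing over $x$ gives the first part of (2). The second follows from $h(v\pm\epsilon u)=c_0(\|v\|_q^q+\epsilon^q)^{1/q}$. ∎
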